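# Where or When, Not Both: A Dichotomy for Routed Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Routed distillation modifies Distribution Matching Distillation (DMD) by deciding, for each region and noise level, how much weight the update receives and whether the teacher is queried on real data. We determine exactly which of these routers are safe in the population model with exact scores. A router is safe if and only if it forces no unpaired real data and its weights factor into a *where* term times a *when* term. Every other router, however close to DMD, can drive an arbitrarily accurate student to total variation almost one. Under arbitrarily weak guidance, it can remove almost all diversity from *every* initialization. The classification extends to weights computed from the student's own sample, where any failure to factor makes the perfect student unstable for some four-point teacher. Pairing each seed with its own real video does not repair region routing. We give a repair, **Spliced Forcing**, which also masks the teacher's input and is an exact gradient flow for every choice of where and when.

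## 1 Introduction

DMD (Yin et al., 2024) trains a few-step generator on the difference between a teacher score and a fake score. Its students often lose diversity. Data-Forcing Distillation (DFD; Chen et al., 2026) responds by querying the teacher on real videos. Routed Forcing (Su et al., 2026) does so only in selected regions and at high noise, and reports clear gains for streaming avatars.

However, a routed update is assembled from pieces of different gradients, so it need not decrease any objective. The analysis of Su et al. treats one noise level at a time and stops before the region mask is applied. It leaves open the question on which the approach rests: *which choices of where and when can be trusted not to destroy a good student?*

We answer this question for all routers. Real data that is independent of the seed introduces a bias. Furthermore, routing fails even without this bias. Reweighting DMD by region is safe, and so is reweighting it by noise level. Every interaction between the two is unsafe, although the teacher remains an exact fixed point.

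The contributions are as follows:

- **A dichotomy (Theorem 1).** A router either never increases the DMD objective, or admits near-total loss of coverage and of diversity.
- **Rigidity of DMD (Theorem 2).** Among sample-dependent routers, only preconditioned DMD keeps the perfect student stable for every teacher.
- **Failure under ideal data (Theorem 3).** Forcing one region and not another can be unstable even when each seed is paired with its own real video.
- **A safe replacement (Theorem 4).** With paired data, Spliced Forcing permits arbitrary routing, with a guarantee that is uniform over teachers and training time.

## 2 Related Work

**Distribution matching.** The gradient structure of unrouted DMD is known (Luo et al., 2023; Wang et al., 2023; Huix et al., 2024; Kim et al., 2026), as is the interpretation of guidance as a reward (Luo, 2024). The safe half of Theorem 1 follows from these ideas. *The new statement is the converse: stability for all teachers forces the gradient structure.*

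**Data forcing and reweighting.** Chen et al. (2026) show that, at the perfect student, the forcing term averages to zero over seeds. It need not vanish for individual seeds. Su et al. (2026) derive its high- and low-noise limits and solve a two-seed example. Other methods reweight DMD by reward (Lu et al., 2025) or by score disagreement (Zhou et al., 2026), the latter with a proof that the ideal fixed point is preserved. *For the routers studied here, preserving the fixed point is insufficient.*

**Non-gradient training.** Instability examples are classical in temporal-difference learning (Baird, 1995) and GAN training (Mescheder et al., 2018). Franz et al. (2026) show that drifting fields are generally not conservative. The drift mechanism below resembles the Brownian gyrator (Filliger and Reimann, 2007), in which two coupled coordinates are held at different temperatures. *We construct a failure for every router outside an explicit safe class.*

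## 3 Routed Distillation

### 3.1 Preliminaries

**Denoisers.** We adopt the idealization of Su et al.: the condition is fixed, the teacher $\nu$ equals the data distribution, and all denoisers are exact. Distributions live on $\mathbb R^d$ with $d\ge2$ and have finite second moments. Training uses a finite set $S\subset(0,\infty)$ of noise variances $s=1/\mathrm{SNR}$. With $N\sim\mathcal N(0,I)$, define

$$
\rho^s=\rho*\mathcal N(0,sI),\qquad m_{\rho,s}(z)=\mathbb E_{Y\sim\rho}[Y\mid Y+\sqrt sN=z],\qquad T_{\rho,s}(x)=\mathbb E\,m_{\rho,s}(x+\sqrt sN).
$$

**Routers.** A *router* gives coordinate $i$ at level $s$ a DMD weight $w_i(s)\ge0$ and a forcing weight $f_i(s)\ge0$. Each coordinate has positive total weight. The student is an unconstrained square-integrable function $X$ of the seed, with law $\mu$. The real video $Y\sim\nu$ is independent of the seed. The expected update is

$$
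\dot X_i=\sum_s w_i(s)\big[T_{\nu,s}(X)-T_{\mu,s}(X)\big]_i+\sum_s f_i(s)\big[\mathbb E\,T_{\nu,s}(Y)-T_{\mu,s}(X)\big]_i. \tag{1}
$$

A *trajectory* is a locally absolutely continuous curve $(X_t)_{t\ge0}$ in $L^2$ that solves (1). Routed Forcing is the router that moves the high-noise weight from $w_i$ to $f_i$ in the non-mouth person region.

**Separability.** A router is *separable* if $f\equiv0$ and $w_i(s)=p_i\,w(s)$. We normalize $\sum_s s\,w(s)=1$ and write the DMD objective as

$$
\mathcal K_w(\mu)=\sum_s s\,w(s)\,\mathrm{KL}(\mu^s\Vert\nu^s).
$$

**Guidance.** Guidance of scale $\omega>0$ with unconditional law $\nu'$ replaces $T_{\nu,s}$ in (1) by $(1+\omega)T_{\nu,s}-\omega T_{\nu',s}$. We call it *$\varepsilon$-weak* if $\nu\le e^\varepsilon\nu'$, so that the prompt carries at most $\varepsilon$ nats. Guidance is absent unless stated.

### 3.2 Observation: Routing Turns Small Errors into Drift

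The intuition is as follows. Suppose the data lie near a long line that involves two regions, and the student has a tiny error across this line. Different noise levels then prefer slightly different transverse positions.

If both regions average the levels in the same way, they agree on a compromise. Otherwise one region keeps pushing toward one side of the line while the other pushes back. Each can move only its own coordinates, so when the transverse components cancel, a net force remains *along* the line. The restoring force in that direction is weak because the data are diverse there. An imperceptible error in a detail thus damages the most diverse direction.

### 3.3 Where or When: The Dichotomy

Write $\operatorname{Var}$ for the trace of the covariance.

**Theorem 1 (Dichotomy).** *Fix a router.*

**(A)** *If it is separable, then $\mathcal K_w(\mu_t)$ is nonincreasing for every teacher and trajectory. Under $\varepsilon$-weak guidance, every trajectory with $\mu_0=\nu$ satisfies $\mathcal K_w(\mu_t)\le\omega\varepsilon$ for all $t$.*

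**(B)** *If it is not separable, then both of the following hold for every $\varepsilon>0$.*

1. *There are a teacher and a trajectory with $\mathrm{KL}(\mu_0\Vert\nu)\le\varepsilon$ and*
$$\liminf_{t\to\infty}\mathrm{TV}(\mu_t^s,\nu^s)\ge1-\varepsilon\quad\text{for all }s\in S.$$
2. *For every $\omega>0$, there is a teacher with $\varepsilon$-weak guidance and $\operatorname{Var}(\nu)>0$ for which every trajectory satisfies*
$$\limsup_{t\to\infty}\operatorname{Var}(\mu_t)\le\varepsilon\operatorname{Var}(\nu).$$

By data processing, $\mathcal K_w(\mu_0)\le\mathrm{KL}(\mu_0\Vert\nu)$. Accurate students therefore stay accurate, uniformly over teachers, exactly when the router is separable. Part (B) needs no lower bound on the router's distance from the separable class. The proof is in Appendix A.

### 3.4 Routing by Sample: The Perfect Student Is Unstable

Masks and rewards are often computed from the student's rollout. We therefore allow weights $w_i(x,s)$ and $f_i(x,s)$ that are $C^1$ in $x$ and are evaluated at $x=X$.

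For a finitely supported teacher, give the student one seed per atom, with the same probability. Then (1) is an ordinary differential equation. The *perfect student* places each seed on its atom.

**Theorem 2 (Rigidity).** *The perfect student is a Lyapunov-stable equilibrium for every finitely supported teacher if and only if*

$$
f\equiv0\qquad\text{and}\qquad w_i(x,s)=p_i(x)\,w(s).
$$

*If $f\not\equiv0$, it is not an equilibrium for some two-point teacher. If $f\equiv0$ and the weights do not factor, its linearization has a positive real eigenvalue for some four-point teacher of arbitrarily small diameter.*

For example, a positive reward weight is stable in this sense, whereas letting the reward alter the noise schedule is not. When regions contain many coordinates, the instability becomes a complete failure.

**Corollary.** *Fix nonproportional profiles $w_1,w_2$ and $\varepsilon>0$. Suppose a sample-independent router uses each profile, without forcing, on sufficiently many coordinates. Then there is a single teacher on $[-\varepsilon,\varepsilon]^d$ for which trajectories starting arbitrarily close to the perfect student reach $\min_s\mathrm{TV}(\mu_t^s,\nu^s)\ge1-\varepsilon$ at some time.*

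### 3.5 How to Force: Pairing and Splicing

By the tower property, $\mathbb E\,T_{\nu,s}(Y)=\mathbb EY$. Unpaired data thus enter (1) only through their mean. The natural remedy is *paired forcing*: let $Y\sim\nu$ be a function of the seed, and replace $\mathbb E\,T_{\nu,s}(Y)$ by $T_{\nu,s}(Y)$. Then $X=Y$ is an equilibrium for every router. Weights are again independent of the sample.

**Theorem 3 (Pairing is not enough).** *Suppose a router forces some coordinate and never forces some other coordinate. Then $X=Y$ is linearly unstable under paired forcing for some three-point teacher.*

This covers Routed Forcing at every threshold for which forcing is active. With diagonal masks $0\preceq M_s\preceq I$, its paired update is the DMD update minus $\sum_sw(s)M_s[T_{\nu,s}(X)-T_{\nu,s}(Y)]$. The correction reads errors from all regions but writes only to the masked one.

**Spliced Forcing** removes this asymmetry. It evaluates the correction on a video that takes the masked region from the student and the rest from the real video:

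$$
\dot X=\sum_s w(s)\Big\{T_{\nu,s}(X)-T_{\mu,s}(X)-M_s\big[T_{\nu,s}\big(Y+M_s(X-Y)\big)-T_{\nu,s}(Y)\big]\Big\}. \tag{2}
$$

This takes three teacher evaluations per sampled level and no teacher derivatives. It is DMD when $M_s=0$ and paired DFD when $M_s=I$. For binary masks, it equals paired Routed Forcing whenever the masked and unmasked regions are independent under $\nu$.

**Theorem 4 (Safe routing).** *For every teacher and all masks $M_s$, equation (2) is the gradient flow of a functional $\mathcal L\ge\mathcal K_w$ with $\mathcal L(Y)=0$. With $R=\Vert X_0-Y\Vert_{L^2}$,*

$$
\mathcal K_w(\mu_t)\le2\sum_s w(s)\big(R^2+2R\sqrt{sd}\big)\qquad\text{for all }t.
$$

*If every $M_s=I$, then $\mathcal L$ is convex and $\mathcal K_w(\mu_t)\le R^2/(2t)$.*

Theorems 2 and 3 and the Corollary are proved in Appendix B, and Theorem 4 in Appendix C.

### 3.6 Limitations

The negative results are worst-case statements about exact population dynamics. They do not contradict the measured gains of Su et al., who train a constrained network briefly under strong guidance.

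The teachers in Theorem 1(B) have a direction much longer than the largest noise scale, and part (B1) exhibits one trajectory. The teachers in Theorem 2 are small, but their instability may be slow. Weights that depend on denoiser outputs, including the usual DMD normalizer, fall outside the classification. Theorem 1(A) with unequal $p_i$ relies on the student being unconstrained. Spliced Forcing requires seed–video pairs and has not been tested empirically.

## 4 Conclusion

With unpaired data, the only router that is safe for all teachers is DMD with one noise schedule shared by all regions and samples. Independent control of where and when becomes safe once real data are paired with seeds and the mask acts on both the input and the output of the forcing query.

## References

- Auer, Herbster, Warmuth (1995). Exponentially many local minima for single neurons. NeurIPS.
- Baird (1995). Residual algorithms: Reinforcement learning with function approximation. ICML.
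- Chen et al. (2026). Data-Forcing Distillation. arXiv:2606.18478.
- Filliger, Reimann (2007). Brownian gyrator: A minimal heat engine on the nanoscale. Phys. Rev. Lett. 99.
- Franz et al. (2026). Drifting fields are not conservative. arXiv:2604.06333.
- Huix, Korba, Durmus, Moulines (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012.
- Kim et al. (2026). sDMD: Sinkhorn Distribution Matching Distillation. arXiv:2610.39889.
- Lu et al. (2025). Reward Forcing. arXiv preprint.
- Luo et al. (2023). Diff-Instruct. NeurIPS.
- Luo (2024). Diff-Instruct++. TMLR.
- Mescheder, Geiger, Nowozin (2018). Which training methods for GANs do actually converge? ICML.
- Su et al. (2026). Where and When to Force: Routed Forcing for Streaming Avatars. arXiv:2609.30963.
- Wang et al. (2023). ProlificDreamer. NeurIPS.
- Yin et al. (2024). One-step diffusion with distribution matching distillation. CVPR.
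- Zhou et al. (2026). Disagreement-Aware Distribution Matching Distillation for few-step diffusion models. arXiv:2611.11898.

## A Why Only Separable Routers Are Safe: Proof of Theorem 1

**Setup.** Every counterexample uses one or two coordinates, and the teacher is constant in the others. A student with the same constants receives no update in those coordinates.

**Notation.** The symbols $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ refer to $L^2$, and $W_i=\sum_sw_i(s)$.

### A.1 Two Properties of Exact Denoisers

Let $\gamma_s$ be the density of $\mathcal N(0,sI)$. For $X$ with law $\mu$, define

$$
\Psi_{\rho,s}(x)=s\,\mathbb E\log\frac{\rho^s}{\gamma_s}(x+\sqrt sN),\qquad \Phi_s(X)=\mathbb E\,\Psi_{\mu,s}(X).
$$

**Proposition 1 (Convex potentials).** *The functionals $\mathbb E\Psi_{\rho,s}(X)$ and $\Phi_s(X)$ are convex on $L^2$, with subgradients $T_{\rho,s}(X)$ and $T_{\mu,s}(X)$. These subgradients obey the chain rule along absolutely continuous curves. Moreover,*

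$$
\Phi_s(X)-\mathbb E\Psi_{\rho,s}(X)=s\,\mathrm{KL}(\mu^s\Vert\rho^s). \tag{3}
$$

*Proof.* The function

$$
s\log(\rho^s/\gamma_s)(z)=s\log\int e^{(z\cdot y-|y|^2/2)/s}\rho(dy)
$$

is convex with gradient $m_{\rho,s}$. It lies below $|z|^2/2$ and, by Jensen's inequality, above an affine function. Its gradient therefore grows at most linearly, and $\Psi_{\rho,s}$ is convex with gradient $T_{\rho,s}$.

Identity (3) follows from the definitions. It gives $\Phi_s(X)=\max_\rho\mathbb E\Psi_{\rho,s}(X)$, attained at $\rho=\mu$. This proves convexity of $\Phi_s$ and identifies a subgradient.

Both functionals are bounded on bounded sets, hence locally Lipschitz. At almost every time, the curve and the functional along it are both differentiable. Applying the subgradient inequality on each side of such a time gives the chain rule. ∎

**Proposition 2 (Bounded repulsion).** *For every $X$ and every matrix $Q$,*

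$$
\Vert X-T_{\mu,s}(X)\Vert^2\le sd,\qquad \big|\mathbb E\,X^\top Q\,(X-T_{\mu,s}(X))\big|\le\Vert Q\Vert_{\rm op}\,sd.
$$

*Proof.* Put $m=m_{\mu,s}(X+\sqrt sN)$. The conditional mean is at least as accurate as the observation itself, so $\mathbb E|X-m|^2\le sd$. Since $T_{\mu,s}(X)=\mathbb E[m\mid X]$, Jensen's inequality gives the first bound. The error $X-m$ is orthogonal to functions of the observation, so the second expectation equals $\mathbb E(X-m)^\top Q(X-m)$. ∎

Let $b(X)$ be the right side of (1), guided or not, with $T_{\mu,s}(X)$ replaced by $X$. This field does not depend on $\mu$. By Proposition 2, every quadratic form $V$ satisfies

$$
\tfrac d{dt}\,\mathbb EV(X)\le\mathbb E[\nabla V(X)\cdot b(X)]+C_V, \tag{4}
$$

where $C_V$ is independent of the teacher and the student.

### A.2 Separable Routers

Let $g=\sum_sw(s)[T_{\mu,s}(X)-T_{\nu,s}(X)]$. Then $\dot X_i=-p_ig_i$, and Proposition 1 gives

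$$
\tfrac d{dt}\mathcal K_w=-\mathbb E\sum_ip_ig_i^2\le0.
$$

With guidance, the same argument shows that

$$
\mathcal K_w(\mu)-\omega\sum_ss\,w(s)\,\mathbb E_{\mu^s}\log\frac{\nu^s}{(\nu')^s}
$$

is nonincreasing. This quantity is at most zero at $\mu=\nu$, and the logarithm is at most $\varepsilon$. Part (A) follows.

### A.3 Routers That Force

Suppose $f_1\not\equiv0$. Take $\nu=\nu'=\mathcal N(0,\lambda)$ in coordinate 1 and zero elsewhere, so guidance has no effect. Start at $\mu_0=\nu$. There is a centered Gaussian trajectory whose variance $q$ satisfies

$$
\dot q=2q\Big[\sum_sw_1(s)\frac{\lambda}{\lambda+s}-\sum_s(w_1+f_1)(s)\frac q{q+s}\Big].
$$

The bracket is at most $-\frac12\sum_sf_1(s)$ once $q$ exceeds a constant independent of $\lambda$. Taking $\lambda$ large proves (B1).

Moreover, $x\cdot b(x)\le-c|x|^2$ with $c>0$ independent of $\lambda$. By (4), $\limsup_t\mathbb E|X_t|^2$ is bounded independently of $\lambda$ for every trajectory. This proves (B2).

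### A.4 Drift from a Rare Missing Detail

It remains to treat nonseparable routers with $f\equiv0$. Two profiles, say $w_1$ and $w_2$, are then linearly independent. Rescale time so that $W_1+W_2=2$, and put $\beta=(W_1-W_2)/2\in(-1,1)$. In the plane of these coordinates, write

$$
x=ue+ve',\qquad e=(1,1)/\sqrt2,\qquad e'=(1,-1)/\sqrt2.
$$

**The trajectory.** The teacher has independent components $u\sim\mathcal N(0,\lambda)$ and $v\sim\rho=(\delta_0+\eta\delta_\ell)/(1+\eta)$. Consider students with $u\sim\mathcal N(a,\lambda)$ and deterministic $v$. Start at $a=v=0$, where $\mathrm{KL}(\mu_0\Vert\nu)=\log(1+\eta)$. On this family,

$$
T_{\nu,s}(X)-T_{\mu,s}(X)=-\frac{sa}{\lambda+s}\,e+(T_{\rho,s}(v)-v)\,e'
$$

is the same for all seeds. Hence (1) is solved by a rigid translation with

$$
\dot a+\dot v=-k_1a+H_1(v),\qquad \dot a-\dot v=-k_2a-H_2(v), \tag{5}
$$

where $k_i=\sum_sw_i(s)\frac s{\lambda+s}$ and $H_i(v)=\sum_sw_i(s)(T_{\rho,s}(v)-v)$.

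**The regions disagree.** The denoiser of $\rho$ is $\ell\eta\Lambda/(1+\eta\Lambda)$, where $\Lambda(z)=e^{(\ell z-\ell^2/2)/s}$. Taking Gaussian expectations gives

$$
T_{\rho,s}(v)=\ell\eta\,e^{\ell v/s}-\ell\eta^2e^{(2\ell v+\ell^2)/s}+O(\eta^3)
$$

in $C^1[-1,1]$. Thus $H_i=-W_iv+O(\eta)$ in $C^1[-1,1]$. For small $\eta$, its unique zero in this interval is

$$
v_i=\ell\eta+\ell\eta^2\sum_s\frac{w_i(s)}{W_i}\Big(\frac{\ell^2}s-e^{\ell^2/s}\Big)+O(\eta^3).
$$

The functions $z$ and $e^{z/s}$, $s\in S$, are linearly independent, and $w_1/W_1\ne w_2/W_2$. We can therefore fix $\ell$ so that $v_1\ne v_2$ for all small $\eta$. Then $|H_1|+|H_2|\ge c_0>0$ on $[-1,1]$, with $c_0$ independent of $\lambda$.

**The limit.** Put $\bar k=(k_1+k_2)/2$ and $\alpha=\bar ka$. System (5) becomes

$$
\dot\alpha=\bar k\,[-\alpha-\beta v+O(\eta)],\qquad \dot v=-\frac{k_1-k_2}{k_1+k_2}\,\alpha-v+O(\eta).
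$$

The remainders are functions of $v$, small in $C^1$ and independent of $\lambda$. Both off-diagonal coefficients have modulus bounded away from one, uniformly in $\lambda$.

Fix $\eta\le\varepsilon$ small enough. The square $[-1,1]^2$ is then invariant, and on it the Jacobian is strictly row diagonally dominant with negative diagonal. The flow contracts in the maximum norm and converges to an equilibrium.

At that equilibrium, (5) gives $(k_1+k_2)|a|=|H_1|+|H_2|\ge c_0$. Since $k_i=O(1/\lambda)$, we obtain $|a|\ge c\lambda$. The noised $u$-marginals are $\mathcal N(a,\lambda+s)$ and $\mathcal N(0,\lambda+s)$, whose total variation tends to one as $\lambda\to\infty$. This proves (B1).

### A.5 Collapse from Every Initialization

Keep the coordinates of A.4. Under both $\nu$ and $\nu'$, let $u$ be uniform on $[0,L]$, with $L\ge1$, and let the remaining $d-2$ coordinates be zero. Independently of $u$, let $v\sim\mathcal N(0,\kappa)$ under $\nu$ and $v\sim\mathcal N(\ell,\kappa')$ under $\nu'$, where

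$$
\kappa'=e^\varepsilon\kappa,\qquad \ell^2=\varepsilon(\kappa'-\kappa).
$$

The largest log density ratio is $\frac12\log\frac{\kappa'}\kappa+\frac{\ell^2}{2(\kappa'-\kappa)}=\varepsilon$, so the guidance is $\varepsilon$-weak. All constants below are independent of $L$.

**The field.** Let $U_s$ be the averaged denoiser $T$ of the uniform law, and set

$$
\sigma_i(\kappa)=\sum_sw_i(s)\frac s{s+\kappa},\qquad G_i(u)=\sum_sw_i(s)(U_s(u)-u),
$$

$$
A_i=(1+\omega)\sigma_i(\kappa)-\omega\sigma_i(\kappa'),\qquad B_i=\omega\ell\,\sigma_i(\kappa').
$$

Along the field $b$,

$$
\dot u+\dot v=G_1(u)-A_1v-B_1,\qquad \dot u-\dot v=G_2(u)+A_2v+B_2.
$$

Put $\bar A=(A_1+A_2)/2$ and $\beta'=(A_1-A_2)/(A_1+A_2)$. Since $A_i\to W_i$ as $\kappa\to0$, small $\kappa$ gives $A_i>0$, $\bar A\ge\frac12$ and $|\beta'-\beta|\le\frac14$. The coordinate $\zeta=u-\beta'v$ obeys

$$
\dot\zeta=\hat G(u)-c,\qquad \hat G=\frac{A_2G_1+A_1G_2}{A_1+A_2},\qquad c=\frac{A_2B_1-A_1B_2}{A_1+A_2}.
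$$

The numerator of $c$ equals

$$
\omega(1+\omega)\,\ell\,[\sigma_2(\kappa)\sigma_1(\kappa')-\sigma_1(\kappa)\sigma_2(\kappa')].
$$

The rational function $\sigma_1/\sigma_2$ is nonconstant, since otherwise the residues would make $w_1$ and $w_2$ proportional. It is therefore strictly monotone on some interval $(0,\kappa_0)$. Fix $\kappa$ small and choose the sign of $\ell$ so that $c>0$.

**The endpoints.** Let $\Pi$ be the projection onto $[0,L]$, and let $\varphi(u)=u-\Pi(u)$. The uniform denoiser at $z$ is the mean of $\mathcal N(z,s)$ conditioned on $[0,L]$. It is at most $\min\{L,m_+(z)\}$, where $m_+(z)$ is the mean conditioned on $[0,\infty)$.

By the truncated normal formula, $m_+(z)\le\max(z,0)+\sqrt s$, and $m_+(z)-z$ decreases to zero. Averaging over the noise and using the symmetry of the interval gives

$$
|U_s(u)-\Pi(u)|\le2\sqrt s\quad(u\in\mathbb R),\qquad U_s(u)\le\Pi(u)+r_s(u)\quad(u\ge0).
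$$

Here $r_s(u)=\mathbb E\,m_+(u+\sqrt sN)-u$ decreases to zero and does not depend on $L$.

In particular, $G_i=-W_i\varphi+O(1)$ and $\hat G=-\hat W\varphi+O(1)$, where $\hat W=(A_2W_1+A_1W_2)/(A_1+A_2)>0$. Using the first bound for $u<0$ and the second for $u\ge0$ yields

$$
u\,(\hat G(u)-c)\le-\tfrac12\hat W\varphi(u)^2-\tfrac12c\,\Pi(u)+C.
$$

**A Lyapunov function.** Take $V=\zeta^2+\hat Wv^2$. Since $\dot v=-\beta\varphi-\bar Av+O(1)$ along $b$,

$$
\begin{aligned}
\tfrac12\nabla V\cdot b&=u(\hat G-c)+\hat W(\beta'-\beta)v\varphi-\hat W\bar Av^2+O(|v|)\\
&\le-c_1\big(\varphi^2+v^2+\Pi(u)\big)+C.
\end{aligned}
$$

Also $V\le CL(\varphi^2+v^2+\Pi(u))$, because $\Pi(u)^2\le L\,\Pi(u)$. By (4), every trajectory satisfies

$$
\tfrac d{dt}\mathbb EV\le-(c_2/L)\,\mathbb EV+C.
$$

Hence $\limsup_t\mathbb E(u^2+v^2)\le CL$. Each remaining coordinate has $b_i=-W_ix_i$, so (4) bounds its limiting second moment by a constant. Since $\operatorname{Var}(\nu)\ge L^2/12$, taking $L$ large proves (B2). ∎

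## B Why the Perfect Student Is Unstable

Write the linearization as $\dot\Delta=-\mathsf L\Delta$. If $\det\mathsf L<0$, then $-\mathsf L$ has a positive real eigenvalue, and the equilibrium is unstable. A coordinate plane containing the teacher is invariant, so we work in $\mathbb R^2$.

### B.1 Reduction to Light Atoms

Consider paired forcing, which agrees with (1) when $f\equiv0$. The teacher has distinct nonzero atoms $y^1,\dots,y^n$ with masses $\eta q_j$, and its remaining mass is at $y^0=0$. Let $D(x,s)=\operatorname{diag}(w_a+f_a)(x,s)$, and define

$$
F(x,y)=\sum_sD(x,s)\,y\,(e^{x\cdot y/s}-1),\qquad K_{kj}=\partial_yF(y^k,y^j),
$$

$$
A_{kj}=\sum_s\frac{e^{y^k\cdot y^j/s}}s\,\operatorname{diag}(f_a(y^k,s))\,y^j(y^j)^\top.
$$

**Proposition 3 (Light atoms).** *If the matrix with blocks*

$$
\mathsf R_{kj}=q_jK_{kj}+\mathbf 1_{k=j}\sum_lq_lA_{kl}\qquad(1\le k,j\le n)
$$

*has negative determinant, then $\det\mathsf L<0$ for all small $\eta>0$.*

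*Proof.* For a student with atoms $x^0,\dots,x^n$, expanding the posterior weights gives

$$
T_{\mu,s}(x)=x^0+\eta\sum_{j\ge1}q_j(x^j-x^0)\,e^{(x-x^0)\cdot(x^j-x^0)/s}+O(\eta^2).
$$

This holds locally in $C^1$ in all arguments, because Gaussian likelihood ratios have moments of every order.

The velocity of seed $k$ is

$$
\sum_sD\,[T_{\nu,s}-T_{\mu,s}](x^k)-\sum_s\operatorname{diag}(f_a)\,[T_{\nu,s}(x^k)-T_{\nu,s}(y^k)].
$$

At the perfect student both brackets vanish, so derivatives of the weights do not contribute. The first bracket vanishes at every query point, so it contributes only through its dependence on $\mu$.

With $\bar D_k=\sum_sD(y^k,s)$, the blocks of $\mathsf L$ are therefore $\mathsf L_{k0}=\bar D_k+O(\eta)$ for $k\ge0$ and

$$
\mathsf L_{0j}=\eta q_j\bar D_0+O(\eta^2),\qquad \mathsf L_{kj}=\eta(\mathsf R_{kj}+q_j\bar D_k)+O(\eta^2)\qquad(k,j\ge1).
$$

Taking the Schur complement gives $\det\mathsf L=\eta^{2n}(\det\bar D_0\det\mathsf R+O(\eta))$. ∎

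### B.2 A Small Triangle Detects Non-Gradient Updates

Rotating a small equilateral triangle changes neither its mean nor its covariance, so DMD barely resists the motion. We show that a non-gradient update produces a larger force, whose sign reverses when the triangle is reflected through its center.

**Proposition 4 (Triangle test).** *Fix a point $c$ and orthonormal coordinates $(u,v)$. Consider the six functions $F_a(c,\cdot)$ and $\partial_{x_b}F_a(c,\cdot)$, with $a,b\in\{1,2\}$. Let $\tau$ be either $\partial_u^2\partial_v$ or $\partial_u\partial_v^2$. Suppose that only the zero coefficient vector gives a combination $g$ with*

$$
\nabla g(c)=0,\qquad\nabla^2g(c)=0,\qquad\tau g(c)=0. \tag{6}
$$

*Then there are three distinct points arbitrarily close to $c$ with $\det[K_{kj}]<0$.*

*Proof.* By symmetry, take $\tau=\partial_u^2\partial_v$. Let $o_1,o_2,o_3$ be the cube roots of unity in the $(u,v)$ plane, let $J$ be rotation by $\pi/2$, and let $P=\operatorname{diag}(1,\vartheta)$ with $\vartheta>0$. Set $y^j=c+hPo_j$.

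*Rows.* For each $a$, three rows correspond to the functions $F_a(y^k,\cdot)$. An invertible combination, independent of $h$, gives the value at $c$ and $h$ times the gradient of their affine interpolant in $x$. After four rows are divided by $h$, the row functions converge to the six functions above, together with all their $y$-derivatives.

*Columns.* A displacement $(\Delta_j)\in\mathbb R^6$ acts on a row function $g$ by

$$
\sum_j\Big(\nabla g(c)[\Delta_j]+h\,\nabla^2g(c)[\Delta_j,Po_j]+\tfrac{h^2}2\nabla^3g(c)[\Delta_j,Po_j,Po_j]\Big)+O(h^3).
$$

We have $\sum_jo_j=0$ and $\sum_jo_jo_j^\top=\frac32I$. Choose the following basis of displacements.

- Two translations give the first derivatives, at order $1$.
- Three displacements $\Delta_j=PBo_j$ with $B$ symmetric give all second derivatives, at order $h$.
- For $\Delta_j=PJo_j$, the first two terms vanish because $PJP$ is antisymmetric. At order $h^2$ we obtain the operator with symbol
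$$\tfrac12\sum_j(\xi\cdot PJo_j)(\xi\cdot Po_j)^2=\tfrac38\big(3\vartheta\,\xi_u^2\xi_v-\vartheta^3\xi_v^3\big).$$

For small fixed $\vartheta$, the last operator is a nonzero multiple of an operator close to $\tau$. By hypothesis, the limiting $6\times6$ matrix is invertible. Hence

$$
\det[K_{kj}]=h^{4+3+2}\,(C+o(1)),\qquad C\ne0.
$$

The exponent is odd, so one sign of $h$ makes the determinant negative. ∎

### B.3 Proof of Theorem 2

**Sufficiency.** The computation in A.2 remains valid with $p_i=p_i(X)$, so $\mathcal K_w$ is nonincreasing. Gaussian convolution is injective and the atoms are distinct, so the perfect student is a strict local minimum of $\mathcal K_w$. It is therefore stable.

**Forcing.** Suppose $f_i(x,s)>0$. Take a teacher on $x$ and on a point obtained by increasing coordinate $i$ of $x$. At every noise level, coordinate $i$ of $T_\nu$ is strictly increasing between these points and has mean $\mathbb EY_i$ under $\nu$. The perfect student's seed at $x$ thus has strictly positive velocity in coordinate $i$.

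**Weights that do not factor.** Now let $f\equiv0$. By Proposition 3 with $q_j=1$, it suffices to verify the hypothesis of Proposition 4 at some point $c$.

Given $c$ and an orthonormal pair $e,e'$ in a coordinate plane, place the heavy atom at $c-re$ and make it the origin. Write $y=ue+ve'$ and $z=c\cdot y=ru$. Define

$$
\phi_a(z)=\sum_sw_a(c,s)(e^{z/s}-1).
$$

Let $\phi_{a,e}$ and $\phi_{a,e'}$ be the same sums with $w_a$ replaced by its directional derivatives at $c$. These functions do not depend on $r$. Up to an invertible change of coefficients, the six functions are

$$
y_a\phi_a,\qquad y_a\psi_a,\qquad y_a(v\phi_a'+\phi_{a,e'}),\qquad\text{where }\psi_a=z\phi_a'+r\phi_{a,e}.
$$

Give them coefficients $\alpha_a,\beta_a,\gamma_a$, and put $G_a=\alpha_a\phi_a+\beta_a\psi_a$. The combination has the form $g=g_0(z)+g_1(z)v+g_2(z)v^2$. The first two conditions in (6) say that

$$
g_0'=g_0''=g_1=g_1'=g_2=0\qquad\text{at }z=r^2. \tag{7}
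$$

We will use the following limit. Write $\phi_a=c_1z+c_2z^2+\cdots$ with $c_1,c_2>0$. Then

$$
\psi_a=(c_1+O(r))z+(2c_2+O(r))z^2+\cdots.
$$

For small $r$, these functions are independent, and their span has a basis $z+O(z^3)$, $z^2+O(z^3)$ with analytic remainders bounded uniformly in $r$. After substituting $z=r^2\zeta$ and rescaling, this basis converges in $C^2$ near $\zeta=1$ to $\{\zeta,\zeta^2\}$.

For $G\in\operatorname{span}\{\zeta,\zeta^2\}$, each of the following conditions implies $G=0$:

$$
G(1)=G'(1)=0,\qquad\text{or}\qquad(\zeta G)'(1)=(\zeta G)''(1)=0. \tag{8}
$$

*Case 1: two profiles $w_1(c,\cdot)$ and $w_2(c,\cdot)$ are nonproportional at some $c$.* Take $e,e'$ as in A.4 and $\tau=\partial_u\partial_v^2$, which adds $g_2'=0$ to (7). We omit a common factor $1/\sqrt2$.

Here $g_2=\gamma_1\phi_1'-\gamma_2\phi_2'$. The analytic functions $\phi_1'$ and $\phi_2'$ are linearly independent, so their Wronskian is nonzero at $r^2$ for all small $r>0$. Hence $\gamma_1=\gamma_2=0$.

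Now $g_1=G_1-G_2$ and $rg_0=z(G_1+G_2)$. The remaining four conditions in (7) form a square linear system. By (8), its rescaled limit is invertible. All coefficients therefore vanish for small $r$.

*Case 2: the profiles are proportional at every point.* Write $w_i(x,s)=p_i(x)w(x,s)$ with $\sum_sw(x,s)=1$. Since the weights do not factor, $\partial_ew(c,\cdot)\ne0$ for some $c$ and some coordinate direction $e$. Let $e'$ be another coordinate direction.

The positive factors $p_a(y^k)$ scale rows of $[K_{kj}]$ and do not affect the sign of its determinant. We drop them, so that $\phi_1=\phi_2=\phi$ and $(y_1,y_2)=(u,v)$. Take $\tau=\partial_u^2\partial_v$, which adds $g_1''=0$ to (7).

The condition $g_2=\gamma_2\phi'=0$ gives $\gamma_2=0$. Then

$$
g_1=\alpha_2\,\phi+(\beta_2+\gamma_1/r)\,z\phi'+\beta_2r\,\phi_e.
$$

These three analytic functions are linearly independent. Indeed, only $z\phi'$ contains terms $ze^{z/s}$, and $\partial_ew$ is not a multiple of $w$ because it is nonzero and sums to zero. Their Wronskian is thus nonzero at $r^2$ for small $r>0$, which gives $\alpha_2=\beta_2=\gamma_1=0$.

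Finally $rg_0=zG_1$, and (8) gives $\alpha_1=\beta_1=0$ for small $r$.

In both cases $r$ and $h$ can be arbitrarily small, which gives the claim about the diameter. ∎

### B.4 Proof of the Corollary

Take the planar teacher from Case 1, placed inside $[-\varepsilon,\varepsilon]^2$. By instability, trajectories starting arbitrarily close to the perfect student reach a fixed sphere around it. Choose its radius smaller than half the distance between any two atoms.

Every student on this compact sphere has a law different from the teacher's. At the largest noise level, their Hellinger affinity is therefore at most $1-c$ for some $c>0$.

Denoisers of product measures act blockwise, so $n$ independent copies of a planar trajectory form a trajectory for the product teacher. When the planar trajectory reaches the sphere, the total variation is at least $1-(1-c)^n$. Data processing extends this bound to all smaller noise levels. ∎

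### B.5 Proof of Theorem 3

Suppose $f_1\not\equiv0$ and $f_2\equiv0$. Apply Proposition 3 with $y^1=(h,1)$, $y^2=(\ell,\ell)$ and $(q_1,q_2)=(1,q)$.

At $h=0$, the matrix $Q=K_{11}+A_{11}$ is diagonal with positive entries, so $\det Q>0$ for small $h$. Also

$$
A_{21}=\chi\begin{pmatrix}h^2&h\\0&0\end{pmatrix},\qquad\chi=\sum_s\frac{f_1(s)}s\,e^{y^1\cdot y^2/s}>0.
$$

The Schur complement of the first block of $\mathsf R$ is $A_{21}+q\Gamma+O(q^2)$, where $\Gamma=K_{22}+A_{22}-K_{21}Q^{-1}K_{12}$. In terms of the scalar entries of $\Gamma$,

$$
\det\mathsf R=q\,\chi\,h\,(h\Gamma_{22}-\Gamma_{21})\det Q+O(q^2).
$$

Consider $\Gamma_{21}$ at $h=0$. The block $K_{22}$ contributes $\ell^2\sum_sw_2(s)e^{2\ell^2/s}/s$. The block $A_{22}$ contributes zero, and $K_{21}Q^{-1}K_{12}$ contributes $O(e^{C\ell})$. Thus $\Gamma_{21}>0$ for large $\ell$.

Fix such an $\ell$, then a small $h>0$, and then a small $q>0$. This gives $\det\mathsf R<0$. ∎

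## C Why Splicing Restores Stability: Proof of Theorem 4

We use the Bregman divergence

$$
\mathcal B_s(x,y)=\Psi_{\nu,s}(x)-\Psi_{\nu,s}(y)-T_{\nu,s}(y)\cdot(x-y)\ge0,
$$

which is the matching loss of $T_{\nu,s}$ in the sense of Auer et al. (1995). Define

$$
\mathcal L(X)=\mathcal K_w(\mu)+\sum_sw(s)\,\mathbb E\,\mathcal B_s\big(Y+M_s(X-Y),\,Y\big).
$$

Then $\mathcal L\ge\mathcal K_w$ and $\mathcal L(Y)=0$. By Proposition 1, equation (2) is the gradient flow of $\mathcal L$, and $\frac d{dt}\mathcal L=-\Vert\dot X\Vert^2$.

For any $X'$ with law $\mu'$, identity (3), convexity and Proposition 2 give

$$
\begin{aligned}
s\,\mathrm{KL}\big((\mu')^s\Vert\nu^s\big)+\mathbb E\,\mathcal B_s(X',Y)
&=\Phi_s(X')-\Phi_s(Y)-\langle T_{\nu,s}(Y),X'-Y\rangle\\
&\le\langle T_{\mu',s}(X')-T_{\nu,s}(Y),\,X'-Y\rangle\\
&\le\Vert X'-Y\Vert^2+2\sqrt{sd}\,\Vert X'-Y\Vert.
\end{aligned}\tag{9}
$$

Both terms on the left are nonnegative. Apply (9) to $X'=X_0$ and to $X'=Y+M_s(X_0-Y)$, each of which is within $R$ of $Y$. This bounds $\mathcal L(X_0)$, and hence $\mathcal K_w(\mu_t)$, as claimed.

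If every $M_s=I$, the first line of (9) shows that $\mathcal L$ is convex. Then $\frac d{dt}\frac12\Vert X_t-Y\Vert^2\le-\mathcal L(X_t)$. Integrating, and using that $\mathcal L(X_t)$ is nonincreasing, gives $t\,\mathcal L(X_t)\le R^2/2$. ∎
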